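# One Comparison or Half the Data: The Limits of Efficient Policy Teaching from Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nika et al. (2025) bound the number $\hat n$ of comparisons that an attacker must add to $\bar n$ clean ones so that RLHF or DPO learns a target policy. Their upper and lower bounds drift apart linearly in $\bar n$. We determine how much of this gap can be closed by bounds computable in polynomial time. For their convex attack goals, a convex program locates $\hat n$ to within $\bar n+2$. The coefficient 1 is optimal: it is NP-hard to tell whether one comparison suffices or $(1-\delta)\bar n$ are necessary. When reward differences on the clean data are at most $B$, a sharp threshold appears at the root $B_0\approx2.399$ of $x\tanh(x/2)=2$. Up to $B_0$, the optimal attack can be found to within two comparisons. Above it, the best error is $\Delta(B)\bar n$ to leading order for the KL goal in bandits, with $\Delta$ explicit. For the parameter-ball goal used for DPO, it is $\bar n/\log^{\Theta(1)}\bar n$ under the Exponential Time Hypothesis. The two nonconvex formulations admit no approximation, even without clean data.

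## 1 Introduction

Preference data is often collected from people whom the learner cannot vet. A natural measure of the resulting risk is the smallest number of added comparisons that makes the learner adopt a policy of the attacker's choice. An upper bound on this number is an attack, and a lower bound is a certificate of robustness.

Nika et al. (2025) study this number for reinforcement learning from human feedback (RLHF) and direct preference optimization (DPO). They ask that the learned policy be close to the target in $\ell_1$, and they analyze three surrogates: a reward margin, a KL constraint and a parameter ball. Their upper bounds grow linearly with the clean sample size $\bar n$. Their lower bound, which is for DPO, *decreases* by $\bar n$ and so becomes vacuous on large datasets.

We ask how far these bounds can be improved. The price of teaching one fixed parameter is essentially known (Liu and Zhu, 2016; Lu et al., 2023). A target policy with a tolerance, however, can be reached through many parameters, and the difficulty lies in finding the cheapest. The question is therefore how tight a bound can be if one must be able to evaluate it. Our contributions are as follows.

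- **Attacks on RLHF.** We give upper and lower bounds that differ by at most $\Delta(B)\bar n+2\le\bar n+2$, together with an attack attaining the upper bound. The coefficient is optimal for the margin goal and, for every $B$, for the KL goal in bandits. This holds even with one prompt and clean labels that exactly follow a Bradley–Terry model.
- **Attacks on DPO.** The ball goal has the same threshold $B_0$ but behaves differently above it. A spectral method beats the convex program for every finite $B>B_0$, while for $B=\infty$ the convex program is again optimal.
- **Comparison.** With shared features, the ordering of the two paradigms depends only on whether the temperature exceeds 1. With different features, the ratio of their attack costs is NP-hard to approximate within $(1-\delta)\bar n$.

The table shows the smallest gap between upper and lower bounds achievable in polynomial time. Linear entries are exact to leading order unless P = NP. The logarithmic entry assumes the Exponential Time Hypothesis (ETH).

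| Goal | $B\le B_0$ | $B_0<B<\infty$ | $B=\infty$ |
|---|---|---|---|
| Margin | n/a | n/a | $\bar n$ |
| KL, contextual bandit | $\le2$ | $\Delta(B)\bar n$ | $\bar n$ |
| Parameter ball | $\le2$ | $\bar n/\log^{\Theta(1)}\bar n$ | $\bar n$ |
| KL, general MDP | unbounded | unbounded | unbounded |
| $\ell_1$, positive temperature | unbounded | unbounded | unbounded |

## 2 Preliminaries and Background

**Environment.** We use the model of Nika et al. (2025). A finite Markov decision process (MDP) has initial distribution $\rho$ and discount $\gamma$, with $\gamma=0$ for a contextual bandit. Reward features $\phi(s,a)$ and policy features $\psi(s,a)$ have norm at most 1. The feature $\phi(\tau)$ of a trajectory is the discounted sum along it. Distances and divergences between policies are averaged over $s\sim\rho$. We write $\sigma(x)=1/(1+e^{-x})$.

**RLHF.** A comparison in which $\tau$ beats $\tau'$ is represented by $z=\phi(\tau)-\phi(\tau')$. Given a multiset $D$ of comparisons, the learner minimizes

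$$\ell_D(\omega)=\sum_{z\in D}\log\left(1+e^{-\omega^\top z}\right)+\frac\nu2\|\omega\|^2,\qquad \nu=\lambda>0. \tag{1}$$

It returns the optimal policy $\pi_\omega$ for the reward $\omega^\top\phi$, with a KL penalty of weight $\beta\ge0$ toward a reference policy $\mu$. In a bandit with $\beta>0$,

$$\pi_\omega(a|s)\propto\mu(a|s)\exp\left(\omega^\top\phi(s,a)/\beta\right). \tag{2}$$

**DPO.** DPO (Rafailov et al., 2023) is defined for bandits. It fits a loglinear policy with parameter $\theta$ and penalty $\frac\lambda2\|\theta-\theta_\mu\|^2$. The substitution $\omega=\beta(\theta-\theta_\mu)$ gives (1) and (2), with $\psi$ in place of $\phi$ and $\nu=\lambda/\beta^2$. We use $\omega$ for both learners.

## 3 Preference Poisoning Attack Setup

**Attack goals.** The attacker wants the learned parameter to lie in a nonempty closed set $K$. Up to renaming the tolerance $\epsilon>0$, Nika et al. consider four sets.

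- The *$\ell_1$ goal* is $\|\pi_\omega-\pi^\dagger\|_1\le\epsilon$.
- The *KL goal* is $D_{\rm KL}(\pi^\dagger\|\pi_\omega)\le\epsilon$.
- The *ball goal* is $\|\omega-\omega^\dagger\|\le\epsilon$.
- The *margin goal*, for $\beta=0$, is the polyhedron on which a deterministic $\pi^\dagger$ beats each single-state deviation by at least $\epsilon$ in value. In a one-state bandit with target action $a^\dagger$, it reads $\omega^\top(\phi(a^\dagger)-\phi(a))\ge\epsilon$ for all $a\ne a^\dagger$.

For $\beta>0$, the target is given as $\pi^\dagger=\pi_{\omega^\dagger}$. The margin goal, the ball goal and the KL goal in a bandit are convex sets, and we call them the *convex goals*.

**Attack cost and synthesis.** As in Nika et al., the attacker can synthesize a comparison with any vector $z$. Given clean data $\bar D$ of size $\bar n$, the cost is

$$\hat n=\min\{|D|:\ \arg\min\ell_{\bar D\cup D}\in K\}.$$

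An instance has *range* $B$ if $|\omega^\top z|\le B$ for all $\omega\in K$ and $z\in\bar D$. The value $B=\infty$ imposes nothing and is the setting of Nika et al. We call $\bar D$ *calibrated* if, for some parameter $\omega^*$, the label frequencies on every compared pair equal the Bradley–Terry probabilities $\sigma(\pm\omega^{*\top}z)$.

**Quality of a bound.** Inputs and fixed constants are rational, and $\bar D$ is listed explicitly. *Error $e$ is achievable* if a polynomial-time algorithm outputs $n_-\le\hat n\le n_+$ with $n_+-n_-\le e$. A family of instances is *$M$-hard* if it is NP-hard to distinguish $\hat n\le1$ from $\hat n\ge M$. In that case no error below $M-1$ is achievable unless P = NP.

**Notation.** Let $\xi(x)=x/(1+e^x)$. Its maximum $\xi_{\max}\approx0.278$ is attained at $x^\star\approx1.278$. Define

$$F(\omega)=\frac1{\xi_{\max}}\Big(\nu\|\omega\|^2-\sum_{z\in\bar D}\xi(\omega^\top z)\Big),$$

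$$\Delta(B)=\frac1{\xi_{\max}}\sup_{\substack{0<x_-\le x_+<B\\0<w<1}}\Big[(1-w)\xi(x_-)+w\xi(x_+)-\xi\big((1-w)x_-+wx_+\big)\Big].$$

Let $B_0$ be the positive root of $x\tanh(x/2)=2$. By Lemma D.1, $\Delta(B)=0$ exactly when $B\le B_0$, and $\Delta(\infty)=1$. Numerically, $\Delta(5)\approx0.13$ and $\Delta(10)\approx0.46$.

The next lemma is the finite-sample form of the thresholds of Liu and Zhu (2016) and Lu et al. (2023). We do not claim it as new.

**Lemma 3.1.** *Let $k\ge1$. Some $k$ added comparisons make the learner output $\omega$ if and only if $F(\omega)\le k$. They can be taken identical, with norm at most $5\|\nabla\ell_{\bar D}(\omega)\|/k$. Consequently $\hat n\ge\min_KF$, and $\max\{1,\hat n\}=\max\{1,\lceil\min_KF\rceil\}$.*

## 4 Poisoning Attacks on RLHF

We first give bounds that apply to every convex goal and to both learners.

**Theorem 4.1.** *For convex goals of range $B\in(0,\infty]$, error $\Delta(B)\bar n+2$ is achievable. The algorithm also outputs a successful attack of size $n_+$.*

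*Sketch of proof.* Replace $\xi$ in $F$ by its concave envelope on $[-B,B]$. The resulting convex function lies below $F$ by at most $\Delta(B)\bar n$. Minimize it over $K$ and teach the minimizer. ∎

Since $\sigma(B_0)\approx0.917$, the attack is optimal to within two comparisons whenever no parameter in $K$ is more than 91.6% confident about any clean pair.

### 4.1 Unregularized RLHF

If some $\omega$ makes $\pi^\dagger$ uniquely optimal, so does every positive multiple of $\omega$, and $F$ tends to 0 along this ray. Without a margin, one comparison therefore suffices. With a margin, $K$ is closed under scaling up, so only $B=\infty$ is relevant.

**Theorem 4.2.** *Fix $\lambda,\epsilon>0$ and $\delta\in(0,1)$. The margin goal is $(1-\delta)\bar n$-hard, even in a one-state bandit with calibrated data.*

The proof uses the same construction as the next theorem.

### 4.2 Regularized RLHF

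**Theorem 4.3.** *Fix $B\in(B_0,\infty]$, $\delta\in(0,\Delta(B))$ and $\lambda,\beta>0$. For every sufficiently small fixed $\epsilon$, the KL and $\ell_1$ goals of range $B$ are $(\Delta(B)-\delta)\bar n$-hard. This holds in a one-state bandit with uniform reference policy and calibrated data.*

*Sketch of proof.* We build actions that stay improbable only if $\omega$ encodes a nearly consistent fractional labeling of a Label Cover instance. At an integral labeling, the clean reward differences take two values $x_-$ and $x_+$ that nearly attain $\Delta(B)$. If no good labeling exists, every consistent fractional labeling is diffuse, and the differences concentrate at their mean. The two values of $F$ then differ by almost $\Delta(B)\bar n$. The fraction of dissenting clean labels is chosen to put the smaller value just below zero. ∎

**Remark 4.4.** Theorems 4.2 and 4.3 have three further consequences.

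1. Unless P = NP, every efficient attack sometimes uses $(1-\delta)\bar n$ comparisons when one would do.
2. Unless NP = coNP, no sound system of short, efficiently checkable certificates proves even $\hat n\ge2$ on all instances with $\hat n\ge(1-\delta)\bar n$.
3. The single poisoned vector may be long, but the linear gap does not depend on this. On the instances with $\hat n\le1$, we can arrange that $\lceil\delta\bar n\rceil$ comparisons, none longer than the shortest clean one, also succeed.

Convexity of the goal cannot be dropped from Theorem 4.1.

**Theorem 4.5.** *Let $\bar D=\emptyset$ and $\beta=1$, with two actions and a uniform reference policy. Let $\lambda$, $\epsilon$ and an integer $M$, written in binary, be part of the input. The following are $M$-hard:*

*(a) the $\ell_1$ goal in contextual bandits;*

*(b) the KL goal in ergodic MDPs, for every fixed $\gamma\in(0,1)$.*

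*Sketch of proof.* The target can always be reached through one very expensive coordinate. Avoiding that coordinate requires solving an NP-hard problem. In (a), the attacker must choose which prompts to give up. In (b), it must choose which action gives a successor state its value. ∎

## 5 Poisoning Attacks on DPO

By Section 2, Theorems 4.1, 4.3 and 4.5(a) also hold for DPO. It remains to treat the ball goal, through which Nika et al. obtain their DPO bounds. Up to rounding, their lower bound is what Lemma 3.1 gives when every $\xi(\omega^\top z)$ is replaced by $\xi_{\max}$. Theorem 4.1 refines this, and for finite range one can do better still.

**Theorem 5.1.** *For the ball goal of range $B<\infty$ and $\bar n\ge2$, error $4B^2\bar n/\log_2\bar n+2$ is achievable. The algorithm also outputs a successful attack of size $n_+$.*

*Sketch of proof.* The range bounds the trace of the clean covariance, so only about $\log\bar n$ directions carry significant curvature. We enumerate a net in these directions and solve a convex quadratic program at each net point. ∎

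**Theorem 5.2.** *Fix $\lambda,\beta>0$ and $\delta\in(0,1)$. Consider the ball goal in a one-state bandit with uniform reference policy.*

*(a) For every $B>B_0$, instances of range $B$ with calibrated data are $\bar n^{1-\delta}$-hard. Under ETH, error $O(\bar n/\log^4\bar n)$ is not achievable on them.*

*(b) For $B=\infty$, the ball goal is $(1-\delta)\bar n$-hard.*

*Sketch of proof.* Just above $B_0$ we have $\xi''>0>\xi''''$. The first sign pushes the cheapest parameter to the boundary of the ball, and the second pushes it toward a vertex of an inscribed cube. Evenly split comparisons then impose linear equations on that vertex. For (b), a small fraction of the clean data enforces the Label Cover constraints. ∎

**Remark 5.3.** The loss of $\bar n$ in the lower bound of Nika et al. is thus the worst-case loss of the best efficiently computable lower bound, including its leading constant.

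## 6 Comparison between RLHF and DPO

Nika et al. bound the ratio of the two attack costs from below by an explicit factor. We describe when the comparison is easy and when it is not. Write $n^\circ=\max\{1,\hat n\}$.

**Theorem 6.1.** *Let both learners share a bandit, clean data, $\lambda$, $\beta$, $\mu$ and an $\ell_1$ or KL goal.*

*(a) If $\phi=\psi$, then $n^\circ_{\rm DPO}\ge n^\circ_{\rm RLHF}$ for $\beta\le1$, and $n^\circ_{\rm DPO}\le n^\circ_{\rm RLHF}$ for $\beta\ge1$.*

*(b) For general features and fixed $\delta\in(0,1)$, it is NP-hard to distinguish $n^\circ_{\rm DPO}/n^\circ_{\rm RLHF}=1$ from $n^\circ_{\rm DPO}/n^\circ_{\rm RLHF}\ge(1-\delta)\bar n$. The same holds for the reciprocal.*

With shared features, the distance from the target to the reference therefore never reverses the ordering.

## 7 Related Work

**Poisoning of linear learners.** Liu and Zhu (2016) determine the cost of teaching a fixed logistic model from scratch. Koh et al. (2022) and Suya et al. (2021) construct attacks toward a fixed model, and Lu et al. (2023) find the exact reachability threshold. Lu et al. caution that a large set of target models may be computationally infeasible to handle; our results quantify this. Gupta et al. (2025) prove NP-completeness of a label-flipping problem for linear classifiers. Costa et al. (2026) use global optimization to maximize the clean logistic loss under insertion.

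**Poisoning of preference learners.** Nika et al. (2025) is the closest work. Kusaka et al. (2025) give a convex program for fractional label flips. Yang et al. (2026) reduce discrete flips against DPO to binary sparse approximation and note that this is NP-hard. Their difficulty is the choice of a subset for a fixed parameter. Here each fixed parameter is easy to teach, and the difficulty is choosing one.

**Techniques.** Envelope relaxations of separable and sigmoidal objectives are standard (Udell and Boyd, 2016). Encoding two-prover games by probability vectors in a polytope goes back to Feige and Lovász (1992) and Bellare and Rogaway (1995). Enumerating a leading eigenspace is also a known device (Kolla, 2011).

## 8 Concluding Discussion

We have determined how closely efficient bounds can locate the attack cost for each goal of Nika et al. For the ball goal with $B_0<B<\infty$, the exponent of the logarithm remains open between 1 and 4. Our hard instances are worst-case and have growing dimension. Our attacks use the synthesis assumption, although the lower bounds $n_-$ remain valid for any more restricted attacker.

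# Appendix

## A Proofs of Sections 3 and 4

### A.1 Proof of Lemma 3.1

Let $g=\nabla\ell_{\bar D}(\omega)$, so that $\omega^\top g=\xi_{\max}F(\omega)$. By strong convexity, $\omega$ is learned from $\bar D\cup D$ exactly when $g=\sum_{z\in D}\sigma(-\omega^\top z)z$. Taking the inner product with $\omega$ gives $F(\omega)\le|D|$, also when $D$ is empty.

Conversely, suppose $F(\omega)\le k$. Since $\xi$ maps $(-\infty,x^\star]$ onto $(-\infty,\xi_{\max}]$, some $x\le x^\star$ has $\xi(x)=\omega^\top g/k$. Put $z=(1+e^x)g/k$. Then $\omega^\top z=x$ and $k\sigma(-x)z=g$, so $k$ copies of $z$ teach $\omega$. The norm bound follows from $1+e^{x^\star}<5$. Finally, $F$ is coercive, so it attains its minimum on $K$. ∎

### A.2 Proof of Theorem 4.1

Let $F_B$ be $F$ with $\xi$ replaced by the function $\xi_B$ of Lemma D.1. It is convex, and $F_B\le F\le F_B+\Delta(B)\bar n$ on $K$.

Lemma D.2 finds $\omega\in K$ with $F_B(\omega)\le\min_KF_B+0.1$. Compute a number in $[F_B(\omega)-0.2,F_B(\omega)-0.1]$ and let $n_-$ be its positive part. Lemma 3.1 gives $n_-\le\hat n$. Lemma D.2 also gives an attack of size

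$$n_+\le\max\{1,F(\omega)+1.1\}\le n_-+\Delta(B)\bar n+2.\qquad∎$$

### A.3 The Label Cover construction

We use one identity repeatedly. Suppose a pair with reward difference $x$ is compared many times, and a fraction $p$ of the labels favor its second member. Since $\xi(-x)=\xi(x)-x$, the average contribution of these comparisons to $\xi_{\max}F$ is

$$-(1-p)\xi(x)-p\,\xi(-x)=px-\xi(x). \tag{3}$$

**Constants.** By the definition of $\Delta$, there are rationals $0<x_-<x_+<B$, $w\in(0,1)$ and $p$ such that, with $m=(1-w)x_-+wx_+$,

$$\xi(m)+(\Delta(B)-\delta/2)\xi_{\max}<pm<\bar\xi:=(1-w)\xi(x_-)+w\xi(x_+). \tag{4}$$

Here $0<p<1/2$, because $\xi(x)\le x/2$. The function $\chi(t)=pm-m\sigma(-mt)$ is increasing, and $t\chi(t)=pmt-\xi(mt)$. By (4) and continuity, some rational $\kappa\in(0,1/2)$ satisfies

$$(1-\kappa)\big(\chi(1-\kappa)-2x_+\kappa\big)\ge(\Delta(B)-\delta/2)\xi_{\max},\qquad(1+\kappa)^2x_+\le B. \tag{5}$$

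Set $\zeta=\kappa^2/32$. Take a Label Cover instance from Theorem D.4 with soundness $\zeta$ and alphabet $[Q]$, and set $\eta=\zeta/Q$.

**Fractional labelings.** The variables are $t\in\mathbb R$ and $y_v\in\mathbb R^Q$ for $v\in U\cup V$. Let $d$ be their total number. Let $\mathcal C$ consist of the linear forms

$$-y_{v,i},\qquad\pm\Big(\sum_iy_{v,i}-t\Big),\qquad\pm\Big(\sum_{i:\,{\rm pr}_e(i)=j}y_{u,i}-y_{v,j}\Big),$$

over all vertices, labels and edges $e=(u,v)$. Put $J=|\mathcal C|$, and define an inner and an outer set:

$$\mathcal I=\{t=1,\ c\le0\ \ \forall c\in\mathcal C\},\qquad\mathcal O=\{t\ge1-\kappa,\ c\le\eta t\ \ \forall c\in\mathcal C\}.$$

The indicator vectors of a satisfying labeling give a point of $\mathcal I$. We find some $(1,y^\dagger)\in\mathcal I$ by linear programming. If $\mathcal I$ is empty, the instance is unsatisfiable, and we first replace it by two vertices joined by $Q$ edges carrying the $Q$ cyclic shifts. That instance has value $1/Q\le\zeta$, and the uniform vectors lie in its $\mathcal I$.

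Let $\mathcal F$ be a constant-size multiset of vectors $f\in\{x_-,x_+\}^Q$ such that a uniform element has independent coordinates, each equal to $x_+$ with probability $w$. For $v\in V$ and $f\in\mathcal F$, define

$$x_{v,f}=mt+\sum_j(f_j-m)y_{v,j}.$$

**Lemma A.1.** *On $\mathcal O$ we have $|x_{v,f}|\le(1+\kappa)x_+t$. If the instance has value at most $\zeta$, then also $\mathbb E_{v\in V}\|y_v\|\le\kappa t$.*

*Proof.* By homogeneity, take $t=1$. Replacing $y_v$ by its positive part moves it by at most $Q\eta$ in $\ell_1$. Normalizing moves it by at most $(Q+1)\eta$ more. We obtain a probability vector $\tilde y_v$ with $\|y_v-\tilde y_v\|_1\le3\zeta$. So $x_{v,f}$ is within $3\zeta x_+\le\kappa x_+$ of $\sum_jf_j\tilde y_{v,j}\in[x_-,x_+]$. This proves the first claim.

For an edge $e=(u,v)$, the image of $\tilde y_u$ under ${\rm pr}_e$ is within $3\zeta+Q\eta+3\zeta=7\zeta$ of $\tilde y_v$ in $\ell_1$. Labels drawn independently from the vectors $\tilde y$ therefore satisfy $e$ with probability at least $\|\tilde y_v\|^2-7\zeta$. Averaging over edges gives $\mathbb E_v\|\tilde y_v\|^2\le8\zeta$. Hence $\mathbb E_v\|y_v\|\le\sqrt{8\zeta}+3\zeta\le\kappa$. ∎

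**The bandit.** There is one state and $\mu$ is uniform. The actions are as follows.

| Action | Reward |
|---|---|
| $a_0$ | $0$ |
| $a_1$ | $\beta t$ |
| $g_c$, for $c\in\mathcal C$ | $\beta T(c-\eta t/2)$ |
| $b$ | $-\beta Tt$ |
| $b_{v,f}$, for $v\in V$, $f\in\mathcal F$ | $-\beta Tt-x_{v,f}$ |

Let $A$ be the number of actions and $q=Ae^{-\eta T/2}$. Choose an integer

$$T\ge\max\{2/\eta,\ x_+/\beta,\ 64J/(\delta\beta\eta)\}.$$

For the KL and $\ell_1$ goals, also require $(2T+1)q\le\epsilon^2/2$.

Let $L\ge\sqrt d/\kappa$ be an integer bounding the norm of every reward's coefficient vector in $(t,y)$. The parameter is $\omega=(L^2t,Ly)$, which we identify with $(t,y)$. An action's feature is the coefficient vector of its reward in $\omega$, so it has norm at most 1. The target parameter $\omega^\dagger$ corresponds to $(1,y^\dagger)$.

**Clean data.** Compare $b$ with each $b_{v,f}$ exactly $N$ times, with $pN$ labels favoring $b_{v,f}$. Choose $N$ so that $pN$ is an integer and $N\ge\nu(L^4+L^2d)/(\bar\xi-pm)$. The data is calibrated by $y=0$ and $t=m^{-1}\log((1-p)/p)$. The numbers $T,L,N$ can all be taken polynomial in the instance size.

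**Lemma A.2.** *If the instance is satisfiable, then $F\le0$ at some point of $\mathcal I$. If its value is at most $\zeta$, then $F\ge(\Delta(B)-\delta/2)\bar n$ on $\mathcal O$.*

*Proof.* By (3) and $\mathbb E_fx_{v,f}=mt$,

$$\xi_{\max}F=\nu\|\omega\|^2+\bar n\big(pmt-\mathbb E_{v,f}\,\xi(x_{v,f})\big).$$

At a satisfying labeling, $x_{v,f}$ is a single coordinate of $f$. The right side is then at most $\nu(L^4+L^2d)-\bar n(\bar\xi-pm)\le0$.

For the second claim, independence of the coordinates of $f$ gives $\mathbb E_f|x_{v,f}-mt|\le x_+\|y_v\|$. Since $\xi$ is 2-Lipschitz, Lemma A.1 yields

$$\xi_{\max}F\ge\bar n\,t\,\big(\chi(t)-2x_+\kappa\big).$$

For $t\ge1-\kappa$, the last two factors are positive and increasing, so (5) applies. ∎

By Lemma 3.1, any goal with $\mathcal I\subseteq K\subseteq\mathcal O$ is therefore $(\Delta(B)-\delta)\bar n$-hard.

### A.4 Proofs of Theorems 4.2 and 4.3 and Remark 4.4

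**Theorem 4.2.** Take $B=\infty$, use the margin $\epsilon$ in place of $\beta$ in the construction, and let the target action be $a_1$.

On $\mathcal I$, this action has reward $\epsilon$ and all others have reward at most 0. So $\mathcal I\subseteq K$. On $K$, the margin over $a_0$ gives $t\ge1$. The margin over $g_c$ gives $c\le(\eta/2+1/T)t\le\eta t$. So $K\subseteq\mathcal O$. ∎

**Theorem 4.3.** Let $\epsilon\le\kappa^2/200$. Call reward divided by $\beta$ the logit. On $\mathcal I$, the logits of $a_0$ and $a_1$ are 0 and 1, and all others lie in $[-2T,-\eta T/2]$. The sum $Z$ of the exponentiated logits thus lies in $[1+e,1+e+q]$. Writing $l$ and $l^\dagger$ for the logits at $\omega\in\mathcal I$ and at $\omega^\dagger$,

$$D_{\rm KL}(\pi^\dagger\|\pi_\omega)=\sum_a\pi^\dagger(a)(l^\dagger_a-l_a)+\log\frac Z{Z^\dagger}\le(2T+1)q\le\epsilon^2/2. \tag{6}$$

With Pinsker's inequality, this shows that $\mathcal I$ lies in both goals.

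Conversely, either goal implies $\|\pi_\omega-\pi^\dagger\|_1\le\sqrt{2\epsilon}\le\kappa/10<1/20$. The target gives each of $a_0,a_1$ probability at least $1/4$, so $\pi_\omega$ gives each at least $1/5$. Now $t=\log(\pi_\omega(a_1)/\pi_\omega(a_0))$, and the logarithm is 5-Lipschitz on $[1/5,1]$. Hence $|t-1|\le\kappa/2$.

Also, $\pi_\omega(g_c)\le q+1/20<\pi_\omega(a_0)$, which forces $c<\eta t/2$. Thus $K\subseteq\mathcal O\cap\{t\le1+\kappa\}$. By Lemma A.1 and (5), the instance has range $B$. ∎

**Remark 4.4.** Items 1 and 2 hold because the reductions are many-one. For item 3, every clean vector has norm at least $c_0/L$, where $c_0=\min\{m-x_-,x_+-m\}$. The blocks $y_v$ are orthogonal, so

$$\|\nabla\ell_{\bar D}(\omega)\|\le\nu\|\omega\|+\bar n\Big(\frac m{L^2}+\frac{x_+}L\sqrt{\frac Q{|V|}}\Big).$$

Make $|V|$ large by taking disjoint copies of the instance, and then enlarge $L$ and $N$ in that order. At a satisfying labeling, the right side becomes at most $\delta\bar nc_0/(5L)$. Apply Lemma 3.1 with $k=\lceil\delta\bar n\rceil$. ∎

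### A.5 Proof of Theorem 4.5

**(a)** Given a loopless digraph on $[h]$ with $E$ arcs, it is NP-complete to decide whether some vertex order has at most $k$ backward arcs (Karp, 1972). Put $\lambda=1/(1024E^2h^3)$ and $\kappa=\lambda/(EM)$.

The states are the arcs, and $\rho$ is uniform. At arc $(u,v)$, the two actions have features $(e_u-e_v+\kappa e_0)/2$ and $0$. The probabilities of the second action sum to

$$W(\omega)=\sum_{(u,v)}\sigma\big((\omega_v-\omega_u-\kappa\omega_0)/2\big).$$

Let $\omega^\dagger=(16E/\kappa)e_0$ and $\epsilon=2(k+1/4)/E$. Then $W(\omega^\dagger)\le Ee^{-8E}\le1/8$. So $\frac E2\|\pi_\omega-\pi^\dagger\|_1$ is within $1/8$ of $W(\omega)$.

If a good order exists, set $\omega_0=0$ and $\omega_u=-16E\cdot{\rm position}(u)$. Then $W\le k+1/8$, so $\omega\in K$. Moreover $\lambda\|\omega\|^2\le1/4<\xi_{\max}$, so $\hat n\le1$.

Otherwise, take any $\omega\in K$. Order the vertices by independent exponential clocks with rates $e^{\omega_u/2}$. Arc $(u,v)$ is backward with probability $\sigma((\omega_v-\omega_u)/2)$, so these probabilities sum to at least $k+1$. Since $\sigma$ is $\frac14$-Lipschitz,

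$$k+1-E\kappa|\omega_0|/8\le W(\omega)\le k+3/8.$$

Hence $|\omega_0|\ge5M/\lambda$, and $F(\omega)\ge M$.

**(b)** Take a sign system from Lemma D.3. The parameter is $\omega=(t,t',y)$ with $y\in\mathbb R^h$, and $\kappa\in(0,1)$ is chosen below. The states and the rewards of their two actions are as follows.

| State | Rewards |
|---|---|
| leaf $0$ | $0,\ 0$ |
| leaf $j\in[h]$ | $y_j,\ -y_j$ |
| anchor root | $t,\ 0$ |
| root of equation $c$ | $c^\top y/3,\ 0$ |
| root of variable $j$ | $(\kappa t'-t)/2,\ 0$ |

With probability $1/2$, the root of variable $j$ moves to leaf $j$ under the first action and to leaf $0$ under the second. Every other transition goes to a uniformly random state, so the MDP is ergodic.

The regularized optimal policy satisfies the soft Bellman equations $\pi\propto\mu e^{\mathcal Q}$, $\mathcal V=\log\sum_a\mu e^{\mathcal Q}$ and $\mathcal Q=r+\gamma P\mathcal V$, where $P$ is the transition kernel. The value of leaf $j$ therefore exceeds that of leaf $0$ by $\log\cosh y_j$. The log-odds of the policy at the three kinds of roots are

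$$t,\qquad c^\top y/3,\qquad(\kappa t'-t+\gamma\log\cosh y_j)/2.$$

The target $\omega^\dagger=(1,1/\kappa,0)$ has log-odds $1,0,0$ and is uniform at the leaves.

Define $R>1$ by $\gamma\log\cosh R=1$. Fix a rational $\eta\in(0,1/4)$ such that $|\gamma\log\cosh x-1|\le4\eta$ implies $\big||x|-R\big|\le R/6$. Fix a rational $\eta'\in(0,1)$ such that divergence at most $\eta'$ at a root puts its log-odds within $\eta$ of the target's. Set

$$\epsilon=\frac{\eta'}{6h},\qquad\lambda=\frac1{4(1+\lceil R\rceil^2h)},\qquad\kappa=\frac{\eta\lambda}M.$$

Let $\rho$ spread mass $\gamma\epsilon$ evenly over the leaves and the rest evenly over the roots. Each root has mass at least $1/(6h)$.

If $s$ solves the system, then $\omega=(1,0,Rs)$ matches the target at every root. Its divergence at each leaf is at most $\log\cosh R=1/\gamma$. So $\omega\in K$, and $F(\omega)<1$.

If there is no solution, suppose some $\omega\in K$ has $|\kappa t'|\le\eta$. The anchor and variable roots give $|\gamma\log\cosh y_j-1|\le4\eta$. So $|y_j-Rs_j|\le R/6$ for $s={\rm sign}(y)$. Some equation has $|c^\top s|\ge2$, whence $|c^\top y|\ge R>3\eta$. This contradicts the bound at that equation's root. Hence $|t'|>M/\lambda$ and $F\ge M$ throughout $K$. ∎

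## B Proofs of Section 5

### B.1 Proof of Theorem 5.1

Write $\omega=\omega^\dagger+\epsilon y$ with $\|y\|\le1$. Range $B$ implies $\epsilon\|z\|\le B$ for every clean $z$. So $\Sigma=\frac{\epsilon^2}{\bar n}\sum_{z\in\bar D}zz^\top$ has trace at most $B^2$.

Let $k=\lceil\log_2\bar n\rceil$, and work in an eigenbasis of $\Sigma$ with decreasing eigenvalues. Obtain $y^0$ from $y$ by rounding the first $k$ coordinates toward zero to multiples of $k^{-1/2}$ and setting the others to zero. All eigenvalues after the $k$th are at most $B^2/k$, so

$$(y-y^0)^\top\Sigma(y-y^0)\le2B^2/k.$$

The integer vector $\sqrt k\,y^0$ has squared norm at most $k$, and hence $\ell_1$ norm at most $k$. There are at most $2^k\binom{2k}k\le8\bar n^3$ such vectors.

For each $y^0$, let $x$ and $x^0$ denote the reward difference of a clean comparison at $y$ and $y^0$. Define $F_{y^0}$ by replacing each $\xi(x)$ in $F$ with

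$$\xi(x^0)+\xi'(x^0)(x-x^0)-\tfrac14(x-x^0)^2.$$

Then $F_{y^0}$ is a convex quadratic. Since $|\xi''|\le1/2$,

$$F\le F_{y^0}\le F+\frac{\bar n}{2\xi_{\max}}(y-y^0)^\top\Sigma(y-y^0).$$

Minimize every $F_{y^0}$ over $K$ and keep the best point $\omega$. It satisfies $F(\omega)\le\min_KF+B^2\bar n/(k\xi_{\max})$, and $1/\xi_{\max}<4$.

Computing the eigenbasis to polynomially many bits and using Lemma D.2 adds at most $0.5$ to this bound. Let $n_-$ be the positive part of $F(\omega)-4B^2\bar n/k-0.5$, approximated from below to within $0.1$. Then $n_-\le\hat n$, and Lemma D.2 gives an attack of size at most $n_-+4B^2\bar n/k+2$. ∎

### B.2 Proof of Theorem 5.2(a)

**Constants.** By Lemma D.1, some rational $m\in(B_0,B)$ has $\xi''(m)>0>\xi''''(m)$. For small $r>0$, the function

$$\varphi(v)=\frac{\xi(m+r\sqrt v)+\xi(m-r\sqrt v)}2=\xi(m)+\frac{\xi''(m)}2r^2v+\frac{\xi''''(m)}{24}r^4v^2+\cdots$$

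is analytic near $[0,1]$. Fix a rational $r\le1/3$ so small that $m+2r\le B$ and, for some $c_0>0$, we have $\varphi'>0$ and $\varphi''\le-c_0$ on $[0,1]$. Fix a positive rational $c_1<\min\{c_0/144,\ r^2/20,\ \xi(m)\}$.

**Instance.** Take a sign system with $h$ unknowns from Lemma D.3. Choose a rational $p$, with denominator $O(h^3)$, such that

$$-2c_1/h^2\le2h\big(pm-\varphi(1/h)\big)\le-c_1/h^2. \tag{7}$$

Then $0<p<1/2$. Choose an integer $L\ge\max\{6mh^3/c_1,\ m/r\}$ of size $O(h^3)$. Let $\omega=(Lt,y)$, and let $K$ be the unit ball around $(L,0)$.

There is a base action with reward 0. Each of the following actions is compared with it $N$ times.

- For each $j\in[h]$, two actions have rewards $mt\pm ry_j$. A fraction $p$ of their labels favor the base action.
- For each equation $c$, one action has reward $rc^\top y$. Half of its labels favor the base action.

Here $N$ is even and $pN$ is an integer. All features have norm at most 1, the range is $B$, and $\bar n\le3hN$. The data is calibrated by $y=0$ and $t=m^{-1}\log((1-p)/p)$.

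Write $\xi_{\max}F=\nu\|\omega\|^2+NG(t,y)$ and $H(x)=x/2-\xi(x)=\frac x2\tanh\frac x2$. By (3),

$$G(1,y)=2hpm-2\sum_j\varphi(y_j^2)+\sum_cH(rc^\top y).$$

The map $x\mapsto px-\xi(x)$ is 3-Lipschitz. So on $K$ we have $|G(t,y)-G(1,y)|\le6hm/L\le c_1/h^2$.

**Solvable systems.** A solution $s$ gives $G(1,s/\sqrt h)\le-c_1/h^2$ by (7). Hence $\hat n\le1$ once $N\ge\nu(L^2+1)h^2/c_1$.

**Unsolvable systems.** Expand $\varphi$ at $1/h$. Using $\varphi'>0$, $\sum_jy_j^2\le1$ and $H(x)\ge x^2/5$ for $|x|\le1$, we get

$$G(1,y)\ge-\frac{2c_1}{h^2}+c_0\sum_j\Big(y_j^2-\frac1h\Big)^2+\frac{r^2}5\sum_c(c^\top y)^2.$$

If some $|hy_j^2-1|\ge1/6$, the middle term is at least $4c_1/h^2$. Otherwise $|\sqrt h\,y_j-s_j|<1/6$ for all $j$, where $s={\rm sign}(y)$. Some equation has $|c^\top s|\ge2$, so $|c^\top y|\ge1/\sqrt h$, and the last term is at least $4c_1/h^2$. Thus $G\ge c_1/h^2$ on $K$, and

$$\hat n\ge c_1N/h^2\ge c_1\bar n/(3h^3).$$

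**Choice of $N$.** A sufficiently large polynomial $N$ makes this at least $\bar n^{1-\delta}$. For the ETH claim, take $N=2^{\Theta(h^{0.9})}$. Then $\bar n/\log^4\bar n=o(\bar n/h^3)$. Achieving that error would decide the system in time $2^{o(h)}$, contrary to Lemma D.3. ∎

### B.3 Proof of Theorem 5.2(b)

Use Section A.3 with $B=\infty$, and let $n_0$ be the number of comparisons constructed there. Let $K$ be the ball of radius $\kappa L^2$ around $\omega^\dagger$. It contains $\mathcal I$ because $L\sqrt d\le\kappa L^2$, and $t\ge1-\kappa$ on it.

For each $c\in\mathcal C$, add $\delta n_0/(4J)$ clean comparisons in which $a_0$ beats $g_c$. Choose $N$ to make this number an integer. Now $\bar n=(1+\delta/4)n_0$.

The new reward differences are positive on $\mathcal I$, so they only lower $F$ there. Satisfiable instances thus still have $\hat n\le1$.

Suppose the value is at most $\zeta$. Each comparison lowers $F$ by at most 1. So on $K\cap\mathcal O$, Lemma A.2 gives

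$$F\ge(1-3\delta/4)n_0\ge(1-\delta)\bar n.$$

On $K\setminus\mathcal O$, some form has $c>\eta t$. Its comparisons have reward difference $x\le-\beta T\eta/4\le-16J/\delta$, so $-\xi(x)\ge8J/\delta$. Therefore $F\ge2n_0/\xi_{\max}-\bar n\ge\bar n$. ∎

## C Proof of Theorem 6.1

**(a)** Both learners have the same $K$, and

$$F_{\rm DPO}-F_{\rm RLHF}=\lambda(\beta^{-2}-1)\|\omega\|^2/\xi_{\max}.$$

The claim follows from Lemma 3.1.

**(b)** Give either learner the instance of Theorem 4.3 with $B=\infty$. Let $r^\dagger$ be the reward vector at $\omega^\dagger$. Obtain $r'$ from it by replacing every $x_{v,f}$ with $x_-$. Give the other learner the two features $(r^\dagger(a),r'(a))$, scaled to norm at most 1.

This learner can represent the target. Its policy under $r'$ also meets the goal, since the logit bounds behind (6) still hold. At the parameter representing $r'$,

$$\xi_{\max}F=\nu\|\omega\|^2+\bar n\,x_-\big(p-\sigma(-x_-)\big).$$

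The last factor is a negative constant, because $pm<\bar\xi\le m\sigma(-x_-)$. A large enough polynomial $N$ therefore gives this learner $n^\circ=1$ on every instance. The ratio then equals the first learner's $n^\circ$, and Theorem 4.3 applies. ∎

## D Technical Lemmas

**Lemma D.1.**

*(i) We have $\xi(-x)=\xi(x)-x$, $\xi(x)\le x/2$, $|\xi'|\le2$ and $|\xi''|\le1/2$.*

*(ii) We have $\xi''<0$ on $(-B_0,B_0)$, $\xi''>0$ on $(B_0,\infty)$ and $\xi''''(B_0)<0$.*

*(iii) $\Delta(B)=0$ if and only if $B\le B_0$, and $\Delta(\infty)=1$.*

*(iv) There is a concave, 2-Lipschitz, efficiently computable $\xi_B:\mathbb R\to\mathbb R$ with $0\le\xi_B-\xi\le\xi_{\max}\Delta(B)$ for $|x|\le B$.*

*Proof.* Put $\vartheta(x)=x\tanh(x/2)-2$. Direct calculation gives

$$\xi(x)=\tfrac x2-\tfrac x2\tanh\tfrac x2,\qquad\xi'(x)=\sigma(-x)-x\sigma'(x),\qquad\xi''=\sigma'\vartheta.$$

With $\sigma'(x)\le\min\{1/4,e^{-|x|}\}$, these imply (i) and the signs of $\xi''$. Also $\vartheta''(x)=-\frac12{\rm sech}^2(x/2)\,\vartheta(x)$. So $\xi''''(B_0)=2\sigma''(B_0)\vartheta'(B_0)<0$.

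The first part of (iii) follows from (ii). Since $0<\xi\le\xi_{\max}$ on $(0,\infty)$, we have $\Delta(\infty)\le1$. Equality follows by taking $x_-=x^\star$, $w=x_+^{-1/2}$ and $x_+\to\infty$.

For (iv), let $\xi_B$ equal $\xi$ on $[-\alpha,\alpha]$ and continue along the tangent lines outside, for some $\alpha\le B_0$. This function is concave and 2-Lipschitz, and $\xi_B-\xi$ is even. Take $\alpha=B_0$ if $B\le B_0$, and $\alpha=x^\star$ if $B=\infty$. The bounds are then immediate.

Otherwise, consider $\xi(\alpha)+\xi'(\alpha)(B-\alpha)$. It is strictly decreasing on $[0,B_0]$. It exceeds $\xi(B)$ at $\alpha=0$, and it is below $\xi(B)$ at $\alpha=B_0$ by strict convexity. Choose $\alpha$ where it equals $\xi(B)$; this point can be found by bisection.

The tangent at $\alpha$ lies above $\xi$ on $[\alpha,B_0]$ by concavity. It then lies above $\xi$ on $[B_0,B]$ by convexity and the values at the two endpoints. It is also the chord from $\alpha$ to $B$, so its excess over $\xi$ is at most $\xi_{\max}\Delta(B)$. ∎

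**Lemma D.2.** *Let $K$ be a convex goal, and let $f$ be $F_B$ or one of the functions $F_{y^0}$. In polynomial time one can find a rational $\omega$ with $f(\omega)\le\min_Kf+0.1$, together with a ball around $\omega$ inside $K$. From such a point, one can compute a successful attack with rational vectors and size at most $\max\{1,F(\omega)+1.1\}$.*

*Proof.* Each goal contains a known ball. For the KL goal, use radius $\beta\epsilon/2$ around $\omega^\dagger$, since the divergence is $2/\beta$-Lipschitz. For the margin goal, double a feasible point, which leaves slack $\epsilon$ in every constraint. Evaluating the constraints to high precision gives a weak membership oracle. Strong convexity of $f$ confines its minimizer to a ball whose radius has polynomial bit length.

Theorem 4.3.13 of Grötschel et al. (1988) states that a convex function given by an evaluation oracle can be weakly minimized in polynomial time over a convex body given by a weak membership oracle and inner and outer balls. Apply it, and move the output slightly toward the center of the inner ball. This proves the first claim.

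For the second, approximate $F(\omega)$ from above to within $0.1$, and round up to an integer $k\ge1$. Solve $\xi(x)=\omega^\top g/k$ from Section A.1 by bisection. A residual $\varepsilon$ in this equation gives $|\omega^\top z-x|\le5\varepsilon$. Polynomially many bits of $x$ and $z$ therefore make the poisoned gradient at $\omega$ smaller than $\nu$ times the radius of the ball around $\omega$. By strong convexity, the learned parameter lies in that ball. ∎

**Lemma D.3.** *A sign system consists of at most $h$ equations $c^\top s=0$ in $s\in\{\pm1\}^h$, each with exactly six nonzero coefficients, all $\pm1$. Deciding solvability is NP-hard, and under ETH it cannot be done in time $2^{o(h)}$. A violated equation has $|c^\top s|\ge2$.*

*Proof.* Take a 3SAT formula with three distinct variables per clause, and write its literals as signed variables. Add one global variable $s_0$. For each clause, add two fresh variables and the equation

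$$l_1+l_2+l_3+s'+s''-s_0=0.$$

By a global sign change we may take $s_0=1$. The equation can then be satisfied exactly when some literal is $+1$. The number $h$ is linear in the number of variables and clauses, and ETH excludes time subexponential in that number (Impagliazzo et al., 2001). The last claim holds because $c^\top s$ is even. ∎

**Theorem D.4** (Label Cover; Arora et al., 1998; Raz, 1998). *For every $\zeta>0$ there is an integer $Q\ge1/\zeta$ for which the following problem is NP-hard. The input is a bipartite multigraph with sides $U,V$, in which all vertices of $V$ have equal degree, and a map ${\rm pr}_e:[Q]\to[Q]$ for each edge. A labeling satisfies $e=(u,v)$ if ${\rm pr}_e$ sends the label of $u$ to the label of $v$. The value is the largest fraction of edges that a labeling satisfies. The task is to distinguish value $1$ from value at most $\zeta$.*
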